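# STATIC ALLOCATION IN ORDINAL OPTIMIZATION WITH ARBITRARY TAILS AND COMMON RANDOM NUMBERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the probability of false selection when the best of $k$ systems is chosen by sample means under a static design. For independently simulated systems with regularly varying tails, Broadie, Han and Zeevi showed that it decays polynomially, with an exponent that does not depend on the allocation. We remove both assumptions. For every joint distribution of the outputs and every finite budget, we bound the probability below by that of equal allocation with common random numbers, and above by that of equal allocation with independent sampling, up to distribution-free factors and a change of sample size. Among designs with fixed proportions, equal allocation with common random numbers therefore always has the best polynomial exponent. It is also the only such design whose logarithmic rate is always within a bounded factor of the best, and that factor is exactly $k$. For independent sampling with finite means and a heavy tail in a direction that causes errors, we give a necessary and sufficient condition for the allocation to be irrelevant on the logarithmic scale. Under the analogous condition, we find the decay rate of every fixed-proportion design with arbitrary dependence between systems.

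## 1 INTRODUCTION

Consider $k\ge2$ simulated systems. Running all of them on one stream of random numbers, called a *seed*, produces a vector $X=(X^{(1)},\dots,X^{(k)})$. Different seeds give independent copies $X_1,X_2,\dots$, but the coordinates of $X$ may be dependent in any way. Except in Theorem 1, we assume finite means $\mu_1<\mu_2\le\dots\le\mu_k$.

A *static design* assigns to system $i$ a nonempty finite set $A_i$ of seeds, fixed in advance. Its budget is $n=\sum_i n_i$, where $n_i=|A_i|$. The sample means and the event of false selection are

$$\bar X^{(i)}=\frac1{n_i}\sum_{j\in A_i}X_j^{(i)},\qquad FS=\bigcup_{i=2}^k\{\bar X^{(1)}>\bar X^{(i)}\}.$$

Disjoint sets give independent sampling, and overlapping sets give common random numbers (CRN). Two designs serve as benchmarks. We write $p_C(N)$ for $\mathbb P\{FS\}$ when all systems use the same $N$ seeds, and $p_I(m)$ when each system has $m$ seeds of its own.

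For light tails and independent sampling, Glynn and Juneja (2004) identified the exponential decay rate of $\mathbb P\{FS\}$ and the allocation that maximizes it. Fu et al. (2007) studied allocation for correlated normal outputs. For regularly varying tails, Broadie, Han and Zeevi (2007) found a polynomial rate shared by all positive allocations, and Blanchet, Liu and Zwart (2008) obtained sharp asymptotics.

Other work changes the selection rule or the criterion. Kagrecha, Nair and Jagannathan (2022) obtain superpolynomial decay with robust estimators. A recent preprint (arXiv:2612.30107) proves a minimax separation between shared and independent inputs in heavy-tailed model selection.

We keep static designs and sample means, and ask two questions. For exactly which distributions is the allocation irrelevant? What replaces this conclusion when systems share random numbers? Our answers rest on a comparison between designs that holds for every distribution, and on a converse to the usual one-big-jump estimate.

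## 2 REVIEW OF EARLIER RESULTS

### 2.1 POLYNOMIAL DECAY UNDER INDEPENDENT SAMPLING

Suppose that the sets $A_i$ are disjoint, that $n_i=\alpha_in$ with $\alpha_i>0$, and that both tails of $X^{(i)}$ are regularly varying with index $-\nu_i$. Theorem 1 of Broadie, Han and Zeevi (2007) states that

$$\log\mathbb P\{FS\}\sim-\min_i(\nu_i-1)\log n. \tag{1}$$

Their proof uses an estimate from Nagaev (1979) that requires $\nu_i>2$.

### 2.2 TAIL ESTIMATES AND COMPARISONS FOR SUMS

One-big-jump estimates for a single random walk are known well beyond regular variation; see Cline and Hsing (2022) and Denisov, Dieker and Shneer (2008). Hult et al. (2005) treat multivariate regular variation. Hahn and Klass (1997) determine the logarithmic tail of an arbitrary i.i.d. sum essentially within a factor of two. The direct half of our Theorem 2 adapts the standard truncation method of this literature (Nagaev 1979).

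Averaging over permutations compares sampling schemes through convex functions (Hoeffding 1963), but does not by itself compare probabilities. To compare probabilities we condition on the data, randomize, and apply a fourth-moment bound. This device comes from decoupling theory (de la Peña and Montgomery-Smith 1995), where the price is a change of threshold. Here the threshold stays fixed and the sample size changes. The one-sample case is related to the counting of nonnegative subset sums (Alon, Huang and Sudakov 2012).

To our knowledge, Theorem 1, the necessity statements in Theorems 2 and 3, and the two corollaries are new.

## 3 SELECTING THE BEST SYSTEM UNDER ARBITRARY TAILS AND DEPENDENCE

The asymptotic results concern designs with fixed proportions.

**Definition 1.** *A **proportional design** is a family $\beta=(\beta_S)$ of nonnegative rationals, indexed by the nonempty sets $S\subseteq\{1,\dots,k\}$, such that the numbers $\alpha_i=\sum_{S\ni i}\beta_S$ are positive and sum to one. At budget $n$, exactly $\beta_Sn$ seeds are of type $S$, meaning that they are run on the systems in $S$ and no others.*

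Budgets are *admissible* if they make these counts integers for all designs under discussion, and limits are taken along such budgets. Put $L_n(\beta)=-\log\mathbb P\{FS_n(\beta)\}$. Let $\beta^C$ be equal allocation with all seeds shared, and $\beta^I$ equal allocation with none shared. A design without shared seeds is identified with its allocation $\alpha$.

Let $Y^{(i)}=X^{(i)}-\mu_i$ and $\Delta_i=\mu_i-\mu_1$ for $i\ge2$, with $Y^{(1)}=X^{(1)}-\mu_1$. A seed of type $S$ affects the comparison with system $i\ge2$ through

$$\xi_{S,i}=\frac1{\Delta_i}\left(\frac{\mathbf 1\{1\in S\}\,Y^{(1)}}{\alpha_1}-\frac{\mathbf 1\{i\in S\}\,Y^{(i)}}{\alpha_i}\right).$$

For $x>0$, define

$$T_\beta(x)=\sum_S\beta_S\,\mathbb P\Big\{\max_{i\ge2}\xi_{S,i}>x\Big\},\qquad h_\beta(x)=\max\{1,-\log(xT_\beta(x))\}.$$

A function $h$ is *slowly varying* if it is finite and $h(cx)/h(x)\to1$ as $x\to\infty$ for every $c>0$.

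### 3.1 MAIN THEORETICAL RESULTS

The first result has no moment, tail or dependence assumption.

**Theorem 1.** *Let $X$ have any distribution, and let $(A_i)$ be any static design.*

*(a) Suppose that $\bigcup_iA_i\subseteq\{1,\dots,N\}$. Let $s$ be the smallest size of a nonempty set among $A_1\cap A_i$, $A_1\setminus A_i$, $A_i\setminus A_1$ and $\{1,\dots,N\}\setminus(A_1\cup A_i)$, for $i=2,\dots,k$. Then*

$$\mathbb P\{FS\}\ge\frac{s}{256N}\,p_C(N).$$

*(b) For every integer $m$ with $1\le m\le\min_in_i/4$,*

$$\mathbb P\{FS\}\le2048\,(k-1)\,\frac{\max_in_i}{m}\,p_I(m).$$

**Proof.** See Appendix. □

The numerical constants are not optimized, but the order $s/N$ cannot be improved. To see this, take $k=2$, $X^{(2)}=0$ and $A_1=A_2=\{1,\dots,s\}$ with $s\le N/2$. Let $X^{(1)}$ equal $N$ with probability $\delta$, and $-1$ otherwise. Then $\mathbb P\{FS\}/p_C(N)\to s/N$ as $\delta\to0$.

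The next result gives the decay rate of a design exactly when constant multiples of the budget do not change that rate.

**Theorem 2.** *Let $X$ have finite means and arbitrary dependence, and let $\beta$ be a proportional design. The following are equivalent.*

*(a) $h_\beta$ is slowly varying.*

*(b) $L_n(\beta)$ is eventually finite, and $L_{n'}(\beta)/L_n(\beta)\to1$ whenever $n\to\infty$ and $n\le n'\le2n$.*

*When they hold, $L_n(\beta)\sim h_\beta(n)$. Moreover, for every $\varepsilon\in(0,1)$,*

$$(1-o(1))\,nT_\beta((1+\varepsilon)n)\le\mathbb P\{FS_n(\beta)\}\le(1+o(1))\,nT_\beta((1-\varepsilon)n). \tag{2}$$

**Proof.** See Appendix. □

If $T_\beta$ is regularly varying, then $h_\beta$ is slowly varying and (2) gives $\mathbb P\{FS_n(\beta)\}\sim nT_\beta(n)$. These are sharp asymptotics of the kind found by Blanchet, Liu and Zwart (2008), now with shared seeds and without assuming multivariate regular variation.

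For independent sampling, only the tails that can cause an error matter. Put

$$H(x)=\mathbb P\{Y^{(1)}>x\}+\sum_{i\ge2}\mathbb P\{-Y^{(i)}>x\},\qquad h_0(x)=\max\{1,-\log(xH(x))\}.$$

**Theorem 3.** *Consider independent sampling with finite means. Suppose that at least one of $Y^{(1)},-Y^{(2)},\dots,-Y^{(k)}$ has an infinite moment generating function at every positive argument.*

*(a) $L_n(\alpha)\sim L_n(\alpha')$ for all positive rational allocations $\alpha,\alpha'$ if and only if $h_0$ is slowly varying.*

*(b) In that case, $-\log\mathbb P\{FS\}\sim h_0(n)$ for any integer sample sizes with $\liminf\min_in_i/n>0$.*

*(c) For $r>0$ and any one positive rational $\alpha$, $L_n(\alpha)\sim r\log n$ if and only if $H(x)=x^{-r-1+o(1)}$.*

**Proof.** See Appendix. □

Theorem 3 contains (1) whenever $\min_i\nu_i>1$. It also shows that the condition on $H$ in (c) is the weakest hypothesis under which a law of that form holds.

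### 3.2 CONSEQUENCES FOR THE CHOICE OF DESIGN

Formula (1) survives arbitrary dependence unless the relevant seed sets coincide exactly.

**Corollary 1.** *Suppose that both tails of each $X^{(i)}$ equal $x^{-\nu_i+o(1)}$, where $\nu_*=\min_i\nu_i>1$. Let $\beta$ be a proportional design under which $A_i\ne A_1$ for some $i\ge2$ with $\min(\nu_1,\nu_i)=\nu_*$. Then $L_n(\beta)\sim(\nu_*-1)\log n$, whatever the dependence between the systems.*

The design $\beta^C$ is excluded from Corollary 1, and it can do much better.

**Corollary 2.** *Let $X$ have finite means and arbitrary dependence, and let $\beta$ be a proportional design.*

*(a) Let $r(\beta)=\liminf L_n(\beta)/\log n$. Then $r(\beta^I)\le r(\beta)\le r(\beta^C)$, with equality on the left if $\beta$ shares no seeds. The same holds with $\limsup$.*

*(b) There is $c>0$, depending only on $\beta$, such that at every admissible budget*

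$$\mathbb P\{FS_n(\beta)\}\ge c\,\mathbb P\{FS_n(\beta^C)\}^k.$$

*No power smaller than $k$ works for all $\beta$ and $X$. If $\beta^C$ is replaced by any other proportional design, no finite power works.*

*(c) Let $D=\max_{i\ge2}(X^{(1)}-X^{(i)})$. If $-\log(x\mathbb P\{D>x\})$ is slowly varying, then $L_n(\beta)\le(1+o(1))L_n(\beta^C)$. If $\mathbb P\{D>x\}$ is regularly varying, then $\mathbb P\{FS_n(\beta^C)\}=O(\mathbb P\{FS_n(\beta)\})$.*

*(d) For every $m\ge1$, $p_C(2m)\le512(k-1)\,p_I(m)$. The factor $2$ in the sample size cannot be reduced.*

**Proof.** See Appendix. □

Part (d) says that doubling the sample size offsets any harm done by CRN, up to a constant factor in probability, even when the induced dependence is negative.

## 4 ANALYTICAL EXAMPLES

### 4.1 INDEPENDENT SAMPLING

Let all outputs be nonnegative, so that only the right tail of system 1 affects $H(x)$ for large $x$.

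If $X^{(1)}$ is lognormal and its logarithm has variance $\sigma^2$, then $L_n(\alpha)\sim(\log n)^2/(2\sigma^2)$ for every $\alpha$. If it is Weibull with shape below one, then $h_0$ is not slowly varying and the allocation matters.

Polynomial bounds on the tail do not make the allocation irrelevant. Fix $\nu>1$ and put $x_l=2^{2^l}$ for $l\ge1$. Let $X^{(1)}$ equal $x_l$ with probability $x_l^{-\nu}$, and zero otherwise. Then $H(x)$ eventually lies between constant multiples of $x^{-2\nu}$ and $x^{-\nu}$. However,

$$h_0(2x_l)/h_0(x_l/2)\to(2\nu-1)/(\nu-1).$$

By Theorem 3, some pair of allocations has $L_n(\alpha)\not\sim L_n(\alpha')$, although their lower and upper polynomial exponents agree by Corollary 2(a).

### 4.2 TWO SYSTEMS WITH SHARED SEEDS

With one-sided tails, the exponent can vary continuously with the allocation. Let $\nu:[1,2]\to(1,\infty)$ be continuous and decreasing. Let $W$ be uniform on $[1,2]$, and let $\mathbb P\{V>x\mid W\}=x^{-\nu(W)}$ for $x\ge1$. Set $X^{(1)}=V$ and $X^{(2)}=1+WV$.

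Take $A_1\subset A_2$ with $\rho=\alpha_2/\alpha_1\in(1,2]$. Then $\xi_{\{2\},2}$ is bounded above, and $\xi_{\{1,2\},2}$ is an increasing affine function of $V(1-W/\rho)$. For $x\ge1$,

$$\mathbb P\{V(1-W/\rho)>x\}=\int_1^\rho\Big(\frac{1-w/\rho}{x}\Big)^{\nu(w)}dw=x^{-\nu(\rho)+o(1)}.$$

Theorem 2 gives $L_n\sim(\nu(\rho)-1)\log n$.

### 4.3 MULTIPLE SYSTEMS WITH A COMMON SHOCK

Let $X^{(i)}=\mu_i+R+G_i$, where $R,G_1,\dots,G_k$ are independent and $R$ has a $t$-distribution with $\nu>1$ degrees of freedom. Suppose that the $G_i$ are standard normal, or are $t$-distributed with $\gamma>\nu$ degrees of freedom.

Every proportional design other than $\beta^C$ has $A_i\ne A_1$ for some $i$, so its exponent is $\nu-1$ by Corollary 1. Under $\beta^C$ the shock cancels. The decay is then exponential in the normal case, and has exponent $\gamma-1$ in the $t$ case. An arbitrarily small fixed proportion of unmatched seeds thus removes the whole gain in the exponent.

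## 5 CONCLUSIONS

Under independent heavy-tailed sampling with finite means, the allocation is irrelevant on the logarithmic scale exactly when $h_0$ is slowly varying. With shared seeds, the design can change the polynomial exponent. Equal allocation with CRN maximizes that exponent among proportional designs for every joint distribution, and it requires no information about the systems.

These results concern static designs and sample means. We have not given an exact rate when $h_\beta$ fails to be slowly varying. For designs with vanishing proportions Theorem 1 still applies, but its factors may grow with the budget.

## A APPENDIX

We use four published facts.

**F1** (Hoeffding 1951). If an $N\times N$ array $(b_{jl})$, $N\ge2$, has zero row and column sums and $\pi$ is a uniform random permutation, then $E(\sum_jb_{j\pi(j)})^2=\sum_{j,l}b_{jl}^2/(N-1)$.

**F2** (Hoeffding 1963, Theorem 4). The expectation of a continuous convex function of the sum of a sample from a finite population is no larger without replacement than with replacement.

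**F3** (Harris's inequality; Esary, Proschan and Walkup 1967). Two increasing events determined by finitely many independent real random variables are nonnegatively correlated.

**F4** (Bingham, Goldie and Teugels 1987, Theorems 1.2.1 and 1.5.3). If $h\ge1$ is measurable and slowly varying, then $h(cx)/h(x)\to1$ uniformly for $c$ in compact subsets of $(0,\infty)$. Also $\sup_{1\le y\le x}y/h(y)\sim x/h(x)\to\infty$.

### A.1 COMPARISON OF DESIGNS

Fix $K\ge1$. Call $\sum_{j=1}^Na_{j\pi(j)}$ a *$K$-balanced statistic* if $\pi$ is a uniform permutation and the rows of the array $a$ split into at most four classes of identical rows, each with at least $N/K$ members.

**Lemma 1.** *If $W$ is a finite sum of independent $K$-balanced statistics, then $\mathbb P\{W\ge EW\}\ge1/(256K)$.*

**Proof.** Put $Z=W-EW$, and first consider a single statistic with $N\ge2$; the case $N=1$ is trivial. Subtract the row and column means from $a$ and add back the overall mean. The resulting array $b$ has the same row classes and zero row and column sums, and $Z=\sum_jb_{j\pi(j)}$.

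Let class $t$ have $N_t$ rows, each equal to $(b_{tl})_l$, and put $v_t=(N_t/N)\sum_lb_{tl}^2$. By F1, $\sum_tv_t\le EZ^2$. The contribution $Z_t$ of class $t$ is the sum of $N_t$ draws without replacement from a population with mean zero. By F2,

$$EZ_t^4\le3v_t^2+\frac{N_t}{N}\sum_lb_{tl}^4\le\Big(3+\frac N{N_t}\Big)v_t^2\le4Kv_t^2.$$

The Minkowski and Cauchy–Schwarz inequalities give

$$EZ^4\le4K\Big(\sum_t\sqrt{v_t}\Big)^4\le64K(EZ^2)^2.$$

This bound passes to sums of independent centered variables, by expanding the fourth power and using $64K\ge3$.

If $Z=0$ almost surely, there is nothing more to prove. Otherwise, use $EZ^+=E|Z|/2$ and Hölder's inequality $(EZ^2)^3\le(E|Z|)^2EZ^4$ to obtain

$$\mathbb P\{Z>0\}\ge\frac{(EZ^+)^2}{EZ^2}\ge\frac{(EZ^2)^2}{4EZ^4}\ge\frac1{256K}.\qquad□$$

**Proof of Theorem 1.**

*Step 1: part (a).* Apply the design to $X_{\pi(1)},\dots,X_{\pi(N)}$, where $\pi$ is uniform and independent of the data. This does not change $\mathbb P\{FS\}$.

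Condition on data for which $N^{-1}\sum_l(X_l^{(1)}-X_l^{(i)})>0$ for some $i$, an event of probability $p_C(N)$. Fix such an $i$. After permutation, $\bar X^{(1)}-\bar X^{(i)}=\sum_ja_{j\pi(j)}$ with

$$a_{jl}=\mathbf 1\{j\in A_1\}X_l^{(1)}/n_1-\mathbf 1\{j\in A_i\}X_l^{(i)}/n_i.$$

This statistic is $(N/s)$-balanced, and its conditional mean is the positive average above. By Lemma 1 it is positive with conditional probability at least $s/(256N)$. Integration proves (a).

*Step 2: subsamples for part (b).* Fix $i\ge2$. Put $C_0=A_1\cap A_i$, $C_1=A_1\setminus A_i$ and $C_2=A_i\setminus A_1$. Let $c=|C_0|$, $x=mc/n_1$ and $y=mc/n_i$, so that $x,y\le c/4$. Define

$$\mathcal R=\{(a,b):a\in\{\lfloor x\rfloor,\lceil x\rceil\},\ b\in\{\lfloor y\rfloor,\lceil y\rceil\},\ a+b\le c\}.$$

The point $(x,y)$ lies in the convex hull of $\mathcal R$. For $c\ne1$ this holds because $2\lceil c/4\rceil\le c$. For $c=1$ it holds because $\mathcal R=\{(0,0),(1,0),(0,1)\}$ and $x+y\le1/2$.

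For $(a,b)\in\mathcal R$, use independent uniform permutations of the three cells to form two disjoint sets of $m$ seeds:

- $B_1$ has $a$ seeds from $C_0$ and $m-a$ from $C_1$.
- $B_i$ has $b$ other seeds from $C_0$ and $m-b$ from $C_2$.

This is possible because $m-a$ and $m-b$ are roundings of $m|C_1|/n_1$ and $m|C_2|/n_i$.

Let $W_{ab}$ be the average of $X^{(1)}$ over $B_1$ minus the average of $X^{(i)}$ over $B_i$. Since the sets are disjoint and independent of the data, $\mathbb P\{W_{ab}>0\}\le p_I(m)$.

*Step 3: conclusion.* The conditional mean of $W_{ab}$ given the data is an affine function of $(a,b)$ whose value at $(x,y)$ is $\bar X^{(1)}-\bar X^{(i)}$. If this difference is positive, then some $(a,b)\in\mathcal R$ has positive conditional mean.

Put $n^*=\max_ln_l$, and consider a cell of size $N'$. Its row classes are the positions assigned to $B_1$, those assigned to $B_i$, and the rest. A nonempty assigned class has at least $mN'/(2n^*)$ members, since a nonzero rounding of $z$ is at least $z/2$. The remaining class, if nonempty, has at least $\max\{1,N'/2-2\}\ge N'/6$ members.

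Thus, given the data, $W_{ab}$ is a sum of independent $K$-balanced statistics with $K=2n^*/m\ge8$. Lemma 1 yields

$$\frac{m}{512n^*}\,\mathbb P\{\bar X^{(1)}>\bar X^{(i)}\}\le\sum_{(a,b)\in\mathcal R}\mathbb P\{W_{ab}>0\}\le4p_I(m).$$

Summing over $i$ proves (b). □

### A.2 DECAY RATES

Fix $\beta$ and omit it from the notation. Only types with $\beta_S>0$ are considered. There are at most $n$ seeds. Let $\xi_{ij}$ be the value of $\xi_{S,i}$ computed from seed $j$, where $S$ is the type of that seed, and put $Z_j=\max_i\xi_{ij}$. These variables are independent across $j$, each $\xi_{ij}$ has mean zero, and

$$FS_n=\Big\{\max_{i\ge2}\sum_j\xi_{ij}>n\Big\},\qquad\sum_j\mathbb P\{Z_j>x\}=nT(x).$$

Since $T$ is nonincreasing and integrable, $xT(x)\to0$. Hence $h(x)\to\infty$, and $xT(x)=e^{-h(x)}$ for large $x$. Define

$$g(x)=\inf_{1\le y\le x}\frac xy\,h(y).$$

Treating $y\le\sqrt x$ and $y>\sqrt x$ separately shows that $g(x)\to\infty$. For $1\le x'\le x$,

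$$h(x')\le h(x)+\log(x/x'),\qquad g(x')\le g(x)+\log(x/x'). \tag{3}$$

The first inequality follows from monotonicity of $T$. For the second, a candidate $y\le x'$ in the definition of $g(x)$ is also a candidate for $g(x')$. For a candidate $y>x'$, use $g(x')\le h(x')\le h(y)+\log(x/x')$.

Call the design *heavy* if $g(x)/x\to0$, which is equivalent to $\liminf h(x)/x=0$. If it is not heavy, every $\xi_{S,i}^+$ has an exponential moment, and Chernoff's bound gives $L_n\ge cn$ for some $c>0$ and all large $n$.

**Lemma 2.** *Let the design be heavy.*

*(a) For every $\varepsilon>0$, $\mathbb P\{FS_n\}\ge(1-o(1))\,nT((1+\varepsilon)n)$. In particular, $L_n\le h(2n)+O(1)$.*

*(b) For all large $n$, $L_n\le4g(n)$.*

*(c) For fixed $\varepsilon,\eta\in(0,1)$ and all large $n$,*

$$\mathbb P\{FS_n\}\le nT((1-\varepsilon)n)+(nT(\eta n))^2+k\exp\Big(-\frac{\varepsilon\,g(\eta n)}{4\eta}\Big).$$

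**Proof.** *Step 1: one jump.* Let $E_j$ be the event that $Z_j>(1+\varepsilon)n$ and $\sum_{l\ne j}\xi_{il}\ge-\varepsilon n$ for all $i$. Then $E_j\subseteq FS_n$. The two conditions are independent, and the second has probability tending to one, uniformly in $j$, by the law of large numbers.

With $u=nT((1+\varepsilon)n)\to0$, Bonferroni's inequality gives $\mathbb P\{\bigcup_jE_j\}\ge(1-o(1))u-u^2$. This proves (a).

*Step 2: many jumps.* Choose $y\in[1,n]$ with $nh(y)/y\le1.1\,g(n)$. Since $h\ge1$ and the design is heavy, $y\to\infty$. Some pair $(S,i)$ satisfies $\mathbb P\{\xi_{S,i}>y\}\ge T(y)/k$.

Put $q=\lceil2n/y\rceil\le3n/y$. For large $n$, split the seeds of type $S$ into $q$ groups, each of size at least $\beta_Sy/4$. Let $E$ be the event that every group contains a seed with $\xi_{ij}>y$. Since $yT(y)\to0$,

$$\mathbb P\{E\}\ge\big(1-e^{-\beta_SyT(y)/(4k)}\big)^q\ge\big(ce^{-h(y)}\big)^q$$

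for a constant $c>0$.

Fix $M>0$ so that $E[\xi_{S',i'}\wedge M]\ge-1/4$ for all $S',i'$. The event $E'=\{\sum_j(\xi_{ij}\wedge M)\ge-n/2\}$ has probability tending to one. On $E\cap E'$, for large $n$,

$$\sum_j\xi_{ij}\ge-n/2+q(y-M)>n.$$

Both events are increasing in $(\xi_{ij})_j$. By F3,

$$L_n\le q\,(h(y)+O(1))+o(1)\le(3.3+o(1))\,g(n),$$

which proves (b).

*Step 3: truncation.* The first two terms in (c) bound the probability that some $Z_j$ exceeds $(1-\varepsilon)n$, or that two of them exceed $y=\eta n$. Outside this event, false selection requires $\sum_j(\xi_{ij}\wedge y)>\varepsilon n$ for some $i$.

Put $\lambda=g(y)/(2y)$, which tends to zero. For $\xi=\xi_{S,i}$ we have $E[\xi\wedge y]\le0$, so

$$Ee^{\lambda(\xi\wedge y)}-1\le E\big[e^{\lambda\xi}-1-\lambda\xi;\ \xi<0\big]+\frac{\lambda}{\beta_S}\int_0^y(e^{\lambda x}-1)T(x)\,dx.$$

The first term is $o(\lambda)$ by dominated convergence. For fixed $B\ge1$, the part of the integral with $x\le B/\lambda$ tends to zero for the same reason.

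For $B/\lambda<x\le y$ and large $n$, the definition of $g$ gives $h(x)\ge2\lambda x$, and hence $T(x)\le e^{-2\lambda x}/x$. This part of the integral is therefore at most $\int_B^\infty e^{-z}z^{-1}dz\le e^{-B}$. Since $B$ is arbitrary, $Ee^{\lambda(\xi\wedge y)}\le1+o(\lambda)$.

Chernoff's bound now gives, for large $n$,

$$\mathbb P\Big\{\sum_j(\xi_{ij}\wedge y)>\varepsilon n\Big\}\le e^{-\lambda\varepsilon n/2}=e^{-\varepsilon g(\eta n)/(4\eta)}.$$

A union bound over $i$ proves (c). □

**Lemma 3.** *Let the design be heavy. Suppose there is $K\ge1$ such that, for every $\delta\in(0,1)$ and all large $n$ among the multiples of some integer (which may depend on $\delta$),*

$$L_n\le Kg(\delta n)\qquad\text{and}\qquad L_n\le(1+o(1))\,h(\delta n). \tag{4}$$

*Then $h$ is slowly varying.*

**Proof.** Apply Lemma 2(c) with $\varepsilon=1/2$ and $\eta=1/(16K)$. By (4) with $\delta=\eta$, its last term is at most $ke^{-2L_n}=o(\mathbb P\{FS_n\})$. Hence $\mathbb P\{FS_n\}\le3nT(\eta n)$ for large $n$. For every fixed $\delta$, along the multiples of a suitable integer, it follows that

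$$h(\eta n)\le L_n+O(1)\le(1+o(1))\,h(\delta n).$$

Fix $c\in(0,1)$ and take $\delta=c\eta/2$. For large $x$, choose such an $n$ with $x\le\eta n\le2x$. Then $cx/2\le\delta n\le cx$, so (3) gives $h(x)\le(1+o(1))h(cx)$. Also $h(cx)\le h(x)+\log(1/c)$ by (3). Therefore $h(cx)/h(x)\to1$. □

**Proof of Theorem 2.**

*Step 1: (a) implies the remaining statements.* By F4, the design is heavy and $g\sim h$. Take $\eta=\varepsilon/12$ in Lemma 2(c). Its three terms are respectively

$$e^{-(1+o(1))h(n)},\qquad e^{-(2+o(1))h(n)},\qquad e^{-(3+o(1))h(n)}.$$

Together with Lemma 2(a), this proves (2) and $L_n\sim h(n)$. Statement (b) follows from F4.

*Step 2: (b) implies (a).* For a large admissible $n_0$, statement (b) gives $L_{2^ln_0}=o(2^l)$. Hence the design is heavy.

Given $\delta\in(0,1)$, choose an admissible $n'\in[\delta n/4,\delta n/2]$. Applying (b) a bounded number of times gives $L_n\sim L_{n'}$. By Lemma 2 and (3),

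$$L_{n'}\le4g(\delta n)+O(1),\qquad L_{n'}\le h(\delta n)+O(1).$$

Thus (4) holds with $K=5$, and Lemma 3 applies. □

**Proof of Theorem 3.**

*Step 1: sufficiency and part (c).* Let $H_i$ be the $i$th summand of $H$, and set $\Delta_1=\Delta_2$. For independent sampling,

$$T_\alpha(x)=\sum_{i=1}^k\alpha_iH_i(\alpha_i\Delta_ix).$$

Hence $h_0(cx)-O(1)\le h_\alpha(x)\le h_0(Cx)+O(1)$ for positive constants $c,C$ depending on $\alpha$ and the gaps. It follows that every allocation is heavy. It also follows that $h_\alpha$ is slowly varying exactly when $h_0$ is, in which case $h_\alpha\sim h_0$.

Theorem 2 now gives sufficiency in (a). It also gives both directions of (c), since $L_n\sim r\log n$ implies condition (b) of that theorem.

*Step 2: necessity.* Fix $\alpha$ and $\delta\in(0,1)$, and choose a rational $\tau\in(0,\delta/2]$. For each $i$, choose a positive rational allocation $\alpha^i$ whose $i$th coordinate is $\tau\alpha_i$. Keeping only the $i$th summand of $T_{\alpha^i}$ gives

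$$\max_i\,xT_{\alpha^i}(x)\ge\max_i\,\tau x\,\alpha_iH_i(\alpha_i\Delta_i\tau x)\ge\tau x\,T_\alpha(\tau x)/k.$$

Therefore $\min_ih_{\alpha^i}(x)\le h_\alpha(\tau x)+\log k$. Since $h_\alpha\ge1$, the definition of $g$ then gives

$$\min_ig_{\alpha^i}(n)\le(1+\log k)\,g_\alpha(\tau n).$$

By hypothesis, $L_n(\alpha)\sim\min_iL_n(\alpha^i)$ along common admissible budgets. Apply Lemma 2(a) and (b) to each $\alpha^i$ and use (3). This proves (4) for $\alpha$, with $K=5(1+\log k)$. Lemma 3 shows that $h_\alpha$ is slowly varying, and so is $h_0$.

*Step 3: part (b).* With disjoint seed sets, we may take the coordinates of $X$ to be independent. Then $p_C=p_I$. Theorem 1 gives positive constants $c,C$ such that, for large $n$,

$$c\,p_I(2n)\le\mathbb P\{FS\}\le C\,p_I\big(\lfloor\min_in_i/4\rfloor\big).$$

Step 1, applied to equal allocation, gives $-\log p_I(m)\sim h_0(m)$. Part (b) follows from F4. □

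### A.3 THE COROLLARIES

**Proof of Corollary 1.** A union bound gives $T_\beta(x)\le x^{-\nu_*+o(1)}$. Take $i$ as in the statement. Since $A_1\ne A_i$, some type contains one member $p$ of $\{1,i\}$ but not the other member $q$. This type gives $T_\beta(x)\ge x^{-\nu_p+o(1)}$, which suffices if $\nu_p=\nu_*$.

Otherwise $\nu_q=\nu_*<\nu_p$. For any type $S$ containing $q$, there are constants $c,C>0$ and a choice of sign such that

$$\mathbb P\{\xi_{S,i}>x\}\ge\mathbb P\{\pm Y^{(q)}>Cx\}-\mathbb P\{|Y^{(p)}|>cx\}=x^{-\nu_*+o(1)}.$$

In both cases $h_\beta(x)\sim(\nu_*-1)\log x$, and Theorem 2 applies. □

**Proof of Corollary 2.**

*Step 1: part (a).* Put $\underline\alpha=\min_i\alpha_i$. Theorem 1 gives

$$-\log p_I(m)-O(1)\le L_n(\beta)\le-\log p_C(N)+O(1),$$

uniformly over integers $N\in[2n,4n]$ and $m\in[\underline\alpha n/8,\underline\alpha n/4]$. Every large admissible $n$ has such an $N$ and $m$. Conversely, every large $N$ and every large $m$ arises from some admissible $n$. Dividing by $\log n$ proves the inequalities for both lower and upper limits.

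If $\beta$ shares no seeds, replace the law of $X$ by the product of its marginals. Then $p_C=p_I$, which gives equality.

*Step 2: part (b).* In Theorem 1(a), take $N=n$. The ratio $s/N$ depends only on $\beta$, so

$$\mathbb P\{FS_n(\beta)\}\ge c\,p_C(n). \tag{5}$$

Split $n$ shared seeds into $k$ equal blocks. Some fixed competitor beats system 1 on a given block with probability at least $p_C(n/k)/(k-1)$. If it does so on every block, it does so overall. Hence $p_C(n)\ge(p_C(n/k)/(k-1))^k$, which proves the inequality.

For sharpness, let $X^{(1)}$ be standard normal and let the other outputs equal one. Then $L_n(\beta)\sim\alpha_1n/2$, so $L_n(\beta)/L_n(\beta^C)\to k\alpha_1$. This limit can be arbitrarily close to $k$.

In the normal case of Section 4.3, the error under $\beta^C$ is exponentially small, while the error under every other proportional design is polynomial. Thus no finite power works for another design.

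*Step 3: part (c).* For large $x$ and suitable $c,C>0$,

$$\mathbb P\{D>Cx\}\le kT_{\beta^C}(x)\le\mathbb P\{D>cx\}.$$

Under either hypothesis, $h_{\beta^C}$ is therefore slowly varying. Theorem 2 gives $-\log p_C(n)=L_{kn}(\beta^C)\sim L_n(\beta^C)$, and (5) proves the first claim.

Under regular variation we also have $T_{\beta^C}(n/2)=O(T_{\beta^C}(2kn))$. By (2), $\mathbb P\{FS_n(\beta^C)\}=O(p_C(n))$, and (5) proves the second claim.

*Step 4: part (d).* Apply Theorem 1(a) to the two systems $1$ and $i$, with disjoint sets of $m$ seeds and $N=2m$. Then sum over $i$.

For sharpness, take $X=(G,1-G)$ with $G$ standard normal. Then $-\log p_C(N)\sim N/8$, while $-\log p_I(m)\sim m/4$. □

## B REFERENCES

Alon, N., H. Huang, and B. Sudakov. 2012. Nonnegative $k$-sums, fractional covers, and probability of small deviations. *Journal of Combinatorial Theory, Series B* 102: 784–796.

Bingham, N.H., C.M. Goldie, and J.L. Teugels. 1987. *Regular Variation*. Cambridge University Press.

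Blanchet, J., J. Liu, and B. Zwart. 2008. Large deviations perspective on ordinal optimization of heavy-tailed systems. *Proceedings of the 2008 Winter Simulation Conference*, 489–494.

Broadie, M., M. Han, and A. Zeevi. 2007. Implications of heavy tails on simulation-based ordinal optimization. *Proceedings of the 2007 Winter Simulation Conference*.

Cline, D.B.H., and T. Hsing. 2022. Large deviation probabilities for sums of random variables with heavy or subexponential tails. arXiv:2211.16340.

de la Peña, V.H., and S.J. Montgomery-Smith. 1995. Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Annals of Probability* 23: 806–816.

Denisov, D., A.B. Dieker, and V. Shneer. 2008. Large deviations for random walks under subexponentiality: the big-jump domain. *Annals of Probability* 36: 1946–1991.

Esary, J.D., F. Proschan, and D.W. Walkup. 1967. Association of random variables, with applications. *Annals of Mathematical Statistics* 38: 1466–1474.

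Fu, M.C., J.-Q. Hu, C.-H. Chen, and X. Xiong. 2007. Simulation allocation for determining the best design in the presence of correlated sampling. *INFORMS Journal on Computing* 19: 101–111.

Glynn, P., and S. Juneja. 2004. A large deviations perspective on ordinal optimization. *Proceedings of the 2004 Winter Simulation Conference*, 577–585.

Hahn, M.G., and M.J. Klass. 1997. Approximation of partial sums of arbitrary i.i.d. random variables and the precision of the usual exponential upper bound. *Annals of Probability* 25: 1451–1470.

Hoeffding, W. 1951. A combinatorial central limit theorem. *Annals of Mathematical Statistics* 22: 558–566.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58: 13–30.

Hult, H., F. Lindskog, T. Mikosch, and G. Samorodnitsky. 2005. Functional large deviations for multivariate regularly varying random walks. *Annals of Applied Probability* 15: 2651–2680.

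Kagrecha, A., J. Nair, and K. Jagannathan. 2022. Statistically robust, risk-averse best arm identification in multi-armed bandits. *IEEE Transactions on Information Theory* 68. arXiv:2008.13629.

Nagaev, S.V. 1979. Large deviations of sums of independent random variables. *Annals of Probability* 7: 745–789.

*When shared inputs prevent heavy tails from slowing model selection: a minimax separation.* 2026. arXiv:2612.30107.
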